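# Sub-Gaussian Generalization Error of Nonconvex SGD from the On-Average Gradient Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Liang and Zhang (2018) showed that $T$ steps of stochastic gradient descent (SGD) on a smooth nonconvex loss have generalization error $O(\sqrt{\log T/(n\delta)})$ with probability $1-\delta$. Under their assumptions, we prove that one run of SGD satisfies a Bernstein inequality like that of a fixed parameter, with one additional term. This term has order $(\log T)^q/n$ with $q<1$, and it vanishes with the on-average variance of the stochastic gradients. The confidence level enters it as $\sqrt{\log(1/\delta)}+\log^{3/2}n$, whereas uniform stability cannot give less than $\log(1/\delta)$. Lower bounds show that the exponent $q$ is exact and that, over all step size schedules, the new term is optimal up to logarithmic factors.

## 1 Introduction

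A learner receives a sample $S=(z_1,\dots,z_n)$ drawn i.i.d. from a distribution $\mathcal D$. It seeks a parameter $w\in\mathbb R^d$ with small population risk $f$, but can evaluate only the empirical risk $f_S$:
$$f(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w;z),\qquad f_S(w)=\frac1n\sum_{i=1}^n\ell(w;z_i).$$
We study the generalization error $|f_S(w_T)-f(w_T)|$ of the $T$-th SGD iterate. The loss takes values in $[0,M]$, is $\sigma$-Lipschitz and $L$-smooth, and need not be convex.

Zhou, Liang and Zhang (2018) related this error to the variance $\nu_S^2$ of the stochastic gradients. For the step sizes
$$\alpha_t=\frac{c}{(t+2)\log(t+2)},\qquad q:=cL\in(0,1),\tag{1}$$
their Theorem 1 states that, with probability at least $1-\delta$,
$$|f_S(w_T)-f(w_T)|\le\sqrt{\frac{1}{n\delta}\Big(2M^2+24M\sigma c\sqrt{2Lf(w_0)+\tfrac12\mathbb E\nu_S^2}\,\log T\Big)}.\tag{2}$$

The tail behavior of uniformly stable algorithms has since been determined. With stability constant $\beta$, the worst-case error has order
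$$\min\Big\{M,\ \beta\log(1/\delta)+M\sqrt{\log(1/\delta)/n}\Big\}\tag{3}$$
(Nguyen-Cung and Nguyen 2026a, 2026b). One might therefore expect the best form of (2) to be (3) with an on-average constant in place of $\beta$. We prove that form, and then show that nonconvex SGD does better.

### Our Contributions

Our main result, Theorem 1, holds for arbitrary step sizes and in every dimension, jointly over the sample and the sampled indices. Up to a universal constant it implies (2), and it improves (2) in three ways.

- **Rate.** The training-dependent term drops from $\sqrt{\log T/n}$ to $(\log T)^q/n$. It no longer involves $f(w_0)$, and it tends to zero with the gradient variance.
- **Confidence.** This term has a sub-Gaussian tail, which is impossible for general uniformly stable algorithms. No logarithm of $n$ multiplies $\sqrt{\log(1/\delta)}$.
- **Sampling term.** The term $M/\sqrt n$ is replaced by one that depends on the variance of the loss at the output. The whole bound then scales as $1/n$ when the training loss is small.

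We also give two lower bounds. Theorem 2 matches the dependence on $n$ and $T$ for the schedule (1). Theorem 3 shows that, for general schedules, the joint dependence on the variance and the confidence is correct up to logarithms.

### Related Works

Stability bounds go back to Bousquet and Elisseeff (2002) and, for randomized algorithms, Elisseeff, Evgeniou and Pontil (2005). Hardt, Recht and Singer (2016) bounded the expected error of nonconvex SGD. We use their growth recursion and their idea of discarding an initial segment of the run. Kuzborskij and Lampert (2018) and Lei and Ying (2020) developed on-average analyses, and Zhang et al. (2021) studied the tightness of the stability constant.

For exponential tails, Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020) obtained (3) up to logarithms. Nguyen-Cung and Nguyen (2026a) removed the last logarithm. For sharpness, see Nguyen-Cung and Nguyen (2026b) and also Dewasurendra (2026). Klochkov and Zhivotovskiy (2021) obtained fast rates with a stability term $\beta\log n\log(1/\delta)$. These results do not apply verbatim to one run with the schedule (1), because the influence of the first sampled example does not decrease with $n$. Yuan and Li (2022) handle weaker stability by adding a confidence-boosting step to the algorithm.

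The closest work in technique is Nguyen-Cung and Nguyen (2026a). We borrow their representation of a product moment as the expected number of fixed points of a random map of the cube. They bound this number by a factorial moment calculation, when the exponential parameter is small relative to the worst-case stability. We count fixed points geometrically, which allows both a large parameter and on-average influences. Propagating Gaussian width through Lipschitz maps is a classical device; see Maurer (2016).

## 2 Preliminary and Gaussian Width

Fix $n\ge2$, an initial point $w_0$ and deterministic step sizes $\alpha_t>0$. The indices $\xi_t$ are independent, uniform on $[n]$ and independent of $S$. The iterates are
$$w_{t+1}=w_t-\alpha_t\nabla\ell(w_t;z_{\xi_t}),\qquad t=0,\dots,T-1.\tag{SGD}$$
The letter $C$ denotes a universal constant that may change from line to line. We keep the assumptions of Zhou, Liang and Zhang (2018).

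**Assumption 1.** For every $z$, the function $\ell(\cdot;z):\mathbb R^d\to[0,M]$ has an $L$-Lipschitz gradient of norm at most $\sigma$.

**Assumption 2.** The number $\nu\in(0,\sigma]$ satisfies $\mathbb E\nu_S^2\le\nu^2$, where
$$\nu_S^2=\sup_w\frac1n\sum_{i=1}^n\|\nabla\ell(w;z_i)-\nabla f_S(w)\|^2 .$$

The choice $\nu=\sigma$ is always valid. We write
$$\tilde\nu=\nu\log(e\sigma/\nu)\le\sigma,\qquad V(w)=\operatorname{Var}_{z\sim S}\ell(w;z)+\operatorname{Var}_{z\sim\mathcal D}\ell(w;z).$$
The step sizes enter through
$$\gamma_t=\alpha_t\prod_{j=t+1}^{T-1}(1+L\alpha_j),\qquad \Gamma_s=\sum_{t=s}^{T-1}\gamma_t=\frac1L\Big(\prod_{t=s}^{T-1}(1+L\alpha_t)-1\Big).$$
For the schedule (1),
$$1+L\Gamma_s\asymp\Big(\frac{\log(T+2)}{\log(s+2)}\Big)^q,\qquad \Gamma_0\le3c\log(T+1),\tag{4}$$
with universal implied constants. The first relation follows from $\log(1+u)=u+O(u^2)$ and comparison with an integral. The second follows from $\sum_t\alpha_t\le c\log(3\log(T+1))$ and $u^q-1\le qu$.

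Stability bounds the diameter of the set of outputs obtained by changing some examples. We will also bound its Gaussian width. For a finite set $W\subset\mathbb R^d$ and a standard Gaussian vector $g$, the width is $\omega(W)=\mathbb E\max_{w\in W}\langle g,w\rangle$.

**Proposition 1 (Classical facts).**

1. Width is monotone under inclusion and additive under Minkowski sums. If $F$ is $L$-Lipschitz, then $\omega(F(W))\le L\omega(W)$.
2. If $W\cup W'$ lies in a ball of radius $r$, then $\omega(W\cup W')\le\max\{\omega(W),\omega(W')\}+r$.
3. $W$ can be partitioned into at most $\exp(C\omega(W)^2/r^2)$ sets of diameter at most $r/2$.
4. For any seminorm $\|\cdot\|_*$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|g\|_*)^2/\varepsilon^2)$ balls of $\|\cdot\|_*$-radius $\varepsilon$.

Items 1, 3 and 4 follow from the Sudakov–Fernique, Sudakov and dual Sudakov inequalities (Ledoux and Talagrand 1991, Chapter 3). For item 2, center the ball at the origin. By the Gaussian Poincaré inequality, the two centered maxima $X,X'$ have variance at most $r^2$. Hence $\mathbb E\max\{X,X'\}=\frac12\mathbb E|X-X'|\le r$.

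## 3 Bernstein Bound for SGD in Nonconvex Optimization

**Theorem 1 (Bound with Sub-Gaussian Guarantee).** Let Assumptions 1 and 2 hold. Fix $\delta\in(0,1)$, $\eta\in(0,1/M]$ and an integer $0\le s<T$. Put $p=\log(e/\delta)$ and
$$\mathcal E_s=\frac{\Gamma_s}{n}\min\Big\{\sigma\nu p,\ \ \tilde\nu\big(\sqrt{LMp}+\sigma\log^{3/2}n\big)\Big\}.$$
With probability at least $1-\delta$ over $S$ and $\xi$,
$$|f_S(w_T)-f(w_T)|\le\eta V(w_T)+C\Big(\frac{p}{\eta n}+\frac{Ms}{n}+\mathcal E_s\Big).$$

*Outline of the Proof.* The full proof is in Appendix A.1. After symmetrization, the training set is indexed by a point of $\{\pm1\}^n$. An exponential moment of the error is then at most the expected number of fixed points of a random map of this cube.

Two fixed points with similar losses can differ only on a sparse random set of coordinates. Changing the examples in this set produces a family of SGD outputs whose diameter and Gaussian width are both controlled by the on-average variance. This holds after accounting for $O(p)$ unusually influential examples.

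We then count the fixed points by repeatedly halving the diameter of their outputs. Boundedness makes the large scales summable. Smoothness makes the loss nearly linear at small scales, so these contribute only the additive term $\log^{3/2}n$. ∎

**Corollary 1.** Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$:
$$|f_S(w_T)-f(w_T)|\le C\big(M\sqrt{p/n}+\mathcal E_0\big),\tag{5}$$
$$f(w_T)\le2f_S(w_T)+C\big(Mp/n+\mathcal E_0\big).\tag{6}$$

*Proof.* Inequality (5) is trivial if $p>n$. Otherwise take $\eta=\sqrt{p/n}/M$ and use $V\le M^2$. For (6), take $\eta=1/(3M)$ and use $V\le M(f_S+f)$. ∎

We first compare with (2). The error never exceeds $M$, and $\min\{M,u\}\le\sqrt{Mu}$. For the schedule (1) and $T\ge2$, (4) and (5) therefore give
$$|f_S(w_T)-f(w_T)|\le C\sqrt{\frac{\log(e/\delta)}{n}\big(M^2+M\sigma c\,\nu\log T\big)}.$$
Even this weakened form implies (2) up to a universal constant.

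The full bound says more. A nonnegative smooth loss satisfies $\|\nabla\ell\|^2\le2L\ell$, so we may assume $\sigma^2\le2LM$. If $(\log T)^q\le\sqrt n/\log^{3/2}n$, then (5) is at most $CM\sqrt{p/n}$ for every $\delta$. In this range SGD has the Hoeffding rate of a parameter chosen before seeing the data, and $T$ disappears from the bound.

We next compare with (3), granting SGD its expected stability constant $\beta\asymp\sigma^2\Gamma_0/n$. The first branch of $\mathcal E_0$ recovers (3) with $\sigma\nu$ in place of $\sigma^2$. The second branch goes below (3) even when the variance is large. Take $M=\sigma^2/L$, $\nu=\sigma$ and $K=L\Gamma_0\in[1,\sqrt n]$. At confidence $p=n/K$, the bound (3) is the trivial $M$, while (5) is $O(M/\sqrt K)$.

## 4 Lower Bounds for SGD in Nonconvex Optimization

The terms $\eta V$ and $p/(\eta n)$ already occur in Bernstein's inequality for a fixed parameter. We now examine $\mathcal E_s$. In this section $M=\sigma^2/L$ and $0<\nu\le\sigma$, and $c_0,C_0>0$ are universal constants. A *problem* is a dimension, loss, distribution and initial point satisfying Assumptions 1 and 2.

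**Theorem 2 (Dependence on the Horizon).** Consider the schedule (1), with $T$ sufficiently large in terms of $q$ and with $n\ge(L\Gamma_0)^2$. There is a problem for which, with probability at least $3/4$,
$$f(w_T)-f_S(w_T)\ge\frac{V(w_T)}M+c_0\frac{\nu^2}{Ln}\Big(\frac{\log T}{\log\log T}\Big)^q.$$

For $s=\lceil(\log T)^{q/2}\rceil$, (4) gives $s+L\Gamma_s\le C(\log T/\log\log T)^q$. Theorems 1 and 2 thus agree up to constants when $\nu\asymp\sigma$ and $\delta$ is constant.

**Theorem 3 (Dependence on Variance and Confidence).** Let $\delta\le1/2$ and $r=1+\lfloor\log(1/(2\delta))/(3\log n)\rfloor$. Suppose that $C_0\sigma/\nu\le K\le n\nu/(\sigma\sqrt r)$. There are a schedule with $K\le L\Gamma_0\le6K$ and a problem for which, with probability at least $\delta$,
$$f(w_T)-f_S(w_T)\ge\frac{V(w_T)}M+c_0\frac{\sigma\nu\Gamma_0}{n}\sqrt r .$$

Since $r\asymp1+p/\log n$, this matches $\mathcal E_0$ up to powers of $\log n$ and $\log(e\sigma/\nu)$. The schedule in Theorem 3 is built for the purpose and ends with one long step. We do not claim that the schedule (1) attains the same tail.

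## 5 Conclusion

The on-average gradient variance controls the whole tail of the generalization error of nonconvex SGD. That tail is lighter than uniform stability can certify, because SGD limits the Gaussian width of its perturbed outputs as well as their diameter. We leave open whether the additive $\log^{3/2}n$ and the factor $\log(e\sigma/\nu)$ are needed, and what the exact tail is for the schedule (1).

## A Proof of Main Results

### A.1 Proof of Theorem 1

We prove the bound for every real $p\ge1$, with failure probability $10e^{-p}$. Applying it with $3\log(e/\delta)$ in place of $p$ gives the theorem.

Let $Z=(z_i^+,z_i^-)_{i\le n}$ consist of $2n$ independent draws from $\mathcal D$. For $x\in\{\pm1\}^n$, let $S_x=(z_i^{x_i})_i$. Let $w_t(x)$ be the iterates on $S_x$ with indices $\xi$, and write $w(x)=w_T(x)$. Put
$$h_i(w)=\ell(w;z_i^+)-\ell(w;z_i^-).$$
Then $|h_i|\le M$, $\|\nabla h_i\|\le2\sigma$, and $\nabla h_i$ is $2L$-Lipschitz.

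Let $\epsilon$ be uniform on the cube and independent of $(Z,\xi)$. We realize the training set as $S=S_\epsilon$. The sample $S'=S_{-\epsilon}$ is independent of $(S,\xi)$, and
$$n\big(f_S(w)-f_{S'}(w)\big)=\sum_i\epsilon_ih_i(w).\tag{7}$$
The proof uses four lemmas.

**Lemma 1.** With probability at least $1-4e^{-p}$ over $Z$, there is a set $J=J(Z)\subset[n]$ with $|J^c|\le2p$ and
$$\sup_w\frac1n\sum_{i\in J}\|\nabla h_i(w)\|\le5\nu.$$

*Proof.* Split $[n]$ into at most three groups of size at most $n/2$. The examples $z_i^\pm$ of one group can be completed to an i.i.d. sample $\bar S$ of size $n$. Centering each gradient at $\nabla f_{\bar S}(w)$ bounds the sum of $\|\nabla h_i(w)\|^2$ over the group by $2n\nu_{\bar S}^2$. By Markov's inequality,
$$\mathcal A=\Big\{Z:\ \sup_w\sum_{i=1}^n\|\nabla h_i(w)\|^2\le12n\nu^2\Big\}$$
has probability at least $1/2$.

Talagrand's two-point inequality (Talagrand 1995, Theorem 3.1.1) states that, for a product measure,
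$$\mathbb P\Big(\min_{Z',Z''\in\mathcal A}\#\{i:Z_i\notin\{Z_i',Z_i''\}\}\ge k\Big)\le2^{-k}\,\mathbb P(\mathcal A)^{-2}.$$
Take $k=\lceil2p\rceil$, and let $J$ be the set of coordinates covered by a minimizing pair. Then $\sum_{i\in J}\|\nabla h_i(w)\|^2\le24n\nu^2$ for all $w$. Cauchy–Schwarz gives the claim. ∎

Fix such $Z$ and $J$. Put $I=J\setminus\{\xi_0,\dots,\xi_{s-1}\}$, $\tau=\nu\Gamma_s/p$ and $B=\tilde\nu\Gamma_s$. Sums over $t$ below are restricted to $s\le t<T$. Define
$$v_t(x)=\|\nabla h_{\xi_t}(w_t(x))\|\,\mathbf 1[\xi_t\in J],\qquad k_t(x)=\min\{\gamma_tv_t(x),\tau\},$$
$$G=\Big\{x:\sum_tk_t(x)\le11\nu\Gamma_s\Big\},\qquad H(x)=\{\xi_t:\ t\ge s,\ \gamma_tv_t(x)>\tau\}.$$
For $x\in G$ we have $|H(x)|\le11p$. Call $x$ and $y$ *compatible* if they agree on $H(x)\cap H(y)$.

**Lemma 2.** For every $x$, $\ \mathbb P_\xi(x\notin G)\le e^{-p}$.

*Proof.* Given $\xi_0,\dots,\xi_{t-1}$, the variable $k_t(x)/\tau\in[0,1]$ has mean at most $5\nu\gamma_t/\tau$, by Lemma 1. Since $e^u\le1+2u$ on $[0,1]$, successive conditioning gives $\mathbb E\exp(\sum_tk_t(x)/\tau)\le e^{10p}$. Apply Markov's inequality. ∎

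In the next two lemmas, $\xi$ is fixed as well.

**Lemma 3.** For each $x\in G$ there are nonnegative measures $b_x,b_x'$ on $I$, with $b_x(I)\le11\nu\Gamma_s$ and $b_x'(I)\le23B$, that have the following property. Let $R\subset I$, and let $Y$ be a nonempty set of points that are compatible with $x$ and equal to $x$ outside $R$. Then
$$\max_{y\in Y}\|w(y)-w(x)\|\le b_x(R),\qquad \omega(w(Y))\le b'_x(R).$$

*Proof.* Write $k_t=k_t(x)$ and set $b_x(R)=\sum_{t:\xi_t\in R}k_t$. All the runs considered coincide up to $w_s$. Let $g_t(y)$ be the gradient used at step $t$ on $S_y$.

If $y_{\xi_t}=x_{\xi_t}$, then $\|g_t(y)-g_t(x)\|\le L\|w_t(y)-w_t(x)\|$. Otherwise we may switch the example at either of the two iterates, so
$$\|g_t(y)-g_t(x)\|\le L\|w_t(y)-w_t(x)\|+\min\{v_t(x),v_t(y)\}.$$
In this case compatibility gives $\xi_t\notin H(x)\cap H(y)$, so the minimum is at most $k_t/\gamma_t$. Hence $\|w_t(y)-w_t(x)\|\le\rho_t$, where
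$$\rho_s=0,\qquad \rho_{t+1}=(1+L\alpha_t)\rho_t+\alpha_t\mathbf 1[\xi_t\in R]\,k_t/\gamma_t .$$
Since $\rho_T=b_x(R)$, the first claim follows.

Now let $\omega_t=\omega(w_t(Y))$, so that $\omega_s=0$. If $\xi_t\notin R$, the set $g_t(Y)$ is an $L$-Lipschitz image of $w_t(Y)$. If $\xi_t\in R$, it is a union of at most two such images of subsets of $w_t(Y)$, and it lies in a ball of radius $\min\{\sigma,L\rho_t+k_t/\gamma_t\}$. As $w_{t+1}(Y)\subset w_t(Y)-\alpha_tg_t(Y)$, items 1 and 2 of Proposition 1 give
$$\omega_{t+1}\le(1+L\alpha_t)\omega_t+\alpha_t\mathbf 1[\xi_t\in R]\min\{\sigma,L\rho_t+k_t/\gamma_t\}.$$
Unrolling,
$$\omega_T\le\sum_{t:\xi_t\in R}\min\{\sigma\gamma_t,\ L\gamma_t\rho_t+k_t\}.\tag{8}$$
Also $\rho_T\ge\rho_t\prod_{j=t}^{T-1}(1+L\alpha_j)$, so
$$L\gamma_t\rho_t\le\frac{L\alpha_t}{1+L\alpha_t}\rho_T\le\min\{1,\log(1+L\alpha_t)\}\,\rho_T.$$

Let $t_1$ be the least $t\in\{s,\dots,T\}$ with $\prod_{j=s}^{t-1}(1+L\alpha_j)\ge\sigma/\nu$, or $T$ if there is none. With $\kappa=\log(e\sigma/\nu)$, we get $\sum_{t<t_1}L\gamma_t\rho_t\le\kappa\rho_T$. The product formula for $\Gamma_s$ gives $\sigma\Gamma_{t_1}\le\nu\Gamma_s$. Therefore (8) is at most
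$$b'_x(R):=(1+\kappa)b_x(R)+\sigma\sum_{t\ge t_1:\,\xi_t\in R}\gamma_t,$$
and $b'_x(I)\le(22\kappa+1)\nu\Gamma_s\le23B$. ∎

**Lemma 4.** Let $0<\lambda\le1/(2M)$ and $a_i(x)=\pm\lambda h_i(w(x))\mathbf 1[i\in I]$, with one sign used throughout. Then
$$2^{-n}\sum_{x\in G}\exp\Big(\sum_ix_ia_i(x)-\sum_ia_i(x)^2\Big)\le2^{11p+1}e^{\Lambda},\tag{9}$$
where
$$\Lambda=C\big(\lambda^2LMB^2+\lambda\sigma B\log^{3/2}n\big).$$
If $\lambda\le1/(300\sigma\nu\Gamma_s)$, one may take $\Lambda=0$.

*Proof.* **Step 1: fixed points.** This step is the representation of Nguyen-Cung and Nguyen (2026a). Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Call $x$ *fixed* if, for every $i$, $x_i=1$ exactly when $U_i\le a_i(x)$. Then
$$\mathbb P(x\text{ is fixed})=2^{-n}\prod_i(1+x_ia_i(x)).$$
Since $1+u\ge e^{u-u^2}$ for $|u|\le1/2$, the left side of (9) is at most $\sum_{x\in G}\mathbb P(x\text{ is fixed})$.

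**Step 2: regular fixed points.** Put $R_\theta(x)=\{i\in I:|U_i-a_i(x)|\le\theta\}$. Call $x\in G$ *regular* if
$$\mu(R_\theta(x))\le12\theta\,\mu(I)\quad\text{for all }\theta>0,$$
for each of three measures $\mu$: $b_x$, $b_x'$ and the counting measure.

Condition on $x$ being fixed. Then $|U_i-a_i(x)|=(1+x_ia_i(x))D_i\ge D_i/2$, where the $D_i$ are independent and uniform on $[0,1]$. As $u$ decreases from $1$ to $0$, the process
$$u^{-1}\mu(\{i\in I:D_i\le u\})$$
is a nonnegative martingale with mean $\mu(I)$. By Doob's inequality, it ever exceeds $6\mu(I)$ with probability at most $1/6$. Taking $u=2\theta$, with the case $\theta>1/2$ being trivial, shows that $x$ is regular with conditional probability at least $1/2$.

The left side of (9) is thus at most $2\,\mathbb E|\mathcal F|$, where $\mathcal F$ is the set of regular fixed points in $G$. We bound $|\mathcal F|$ for every value of $U$.

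**Step 3: a compatible subfamily.** A uniform random point $\zeta$ of the cube agrees with a given $x\in\mathcal F$ on $H(x)$ with probability at least $2^{-11p}$. Any two points that agree with the same $\zeta$ in this way are compatible. So there is a pairwise compatible family $\mathcal F'\subset\mathcal F$ with $|\mathcal F|\le2^{11p}|\mathcal F'|$.

If $x,y$ are fixed and $x_i\ne y_i$, then $a_i(x)\ne a_i(y)$ and $U_i$ lies between these two numbers. Suppose a nonempty $Y\subset\mathcal F'$ satisfies $\|a(x)-a(y)\|_\infty\le\theta$ for all $x,y\in Y$. For any $x\in Y$, all points of $Y$ then equal $x$ outside $R_\theta(x)$. Lemma 3 and regularity yield
$$\operatorname{diam}w(Y)\le132\,\theta\nu\Gamma_s,\qquad \omega(w(Y))\le276\,\theta B,\qquad |Y|\le2^{12\theta n}.\tag{10}$$
The value $\theta=2\lambda M$ is always admissible. So is $\theta=2\lambda\sigma r$ whenever $\operatorname{diam}w(Y)\le r$.

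**Step 4: small $\lambda$.** Suppose $\lambda\le1/(300\sigma\nu\Gamma_s)$. If $r=\operatorname{diam}w(\mathcal F')$ were positive, (10) would give $r\le264\lambda\sigma\nu\Gamma_s\,r<r$. All points of $\mathcal F'$ therefore have the same output, and so the same vector $a$. Being fixed, they coincide. Thus $|\mathcal F'|\le1$.

**Step 5: general $\lambda$.** We claim that any $Y\subset\mathcal F'$ with $\operatorname{diam}w(Y)\le r$ splits into at most
$$\exp\Big(C\lambda^2B^2\min\{Lr,M/r\}^2+C\lambda\sigma B\sqrt{\log n}\Big)\tag{11}$$
parts whose outputs have diameter at most $r/2$. If $M/r\le Lr$, this follows from (10) with $\theta=2\lambda M$ and item 3 of Proposition 1.

Otherwise pick $w_*\in w(Y)$ and define $\|u\|_*=\max_i|\langle\nabla h_i(w_*),u\rangle|$. Then $\mathbb E\|g\|_*\le C\sigma\sqrt{\log n}$. By item 4 of Proposition 1, $Y$ splits into at most $\exp(C\sigma^2\log n/\varepsilon^2)$ pieces whose outputs have $\|\cdot\|_*$-diameter at most $2\varepsilon r$. For $w\in w(Y)$, smoothness gives
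$$|h_i(w)-h_i(w_*)-\langle\nabla h_i(w_*),w-w_*\rangle|\le Lr^2.$$
So $\theta=2\lambda r(\varepsilon+Lr)$ is admissible on each piece. By (10) and item 3, each piece splits into at most $\exp(C\lambda^2B^2(\varepsilon+Lr)^2)$ parts of the required diameter. The choice $\varepsilon^2=\sigma\sqrt{\log n}/(\lambda B)$ proves (11).

By (10), $\operatorname{diam}w(\mathcal F')\le r_0:=264\lambda MB$. Apply (11) successively at the scales $r_j=2^{-j}r_0$, for $0\le j<\lceil\log_2n\rceil$. Summing a geometric series on each side of $\sqrt{M/L}$ gives
$$\sum_j\min\{Lr_j,M/r_j\}^2\le\tfrac83LM.$$
Hence the logarithm of the number of final parts is at most $C(\lambda^2LMB^2+\lambda\sigma B\log^{3/2}n)$.

Each final part has output diameter at most $r_0/n$. By (10), it has at most $2^{24\lambda\sigma r_0}\le e^{C\lambda\sigma B}$ elements, where we used $\lambda M\le1/2$. Therefore $|\mathcal F'|\le e^\Lambda$. ∎

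**Completing the proof.** Let $\lambda\le\eta/8$ be deterministic. Apply Markov's inequality to (9) with both signs, and combine it with Lemmas 1 and 2. The indices outside $I$ contribute at most $M(2p+s)$ to (7). So, with probability at least $1-7e^{-p}$,
$$|f_S(w_T)-f_{S'}(w_T)|\le\frac\lambda n\sum_ih_i(w_T)^2+\frac{Cp+\Lambda}{\lambda n}+\frac{M(2p+s)}n.\tag{12}$$
According to which branch of $\mathcal E_s$ is smaller, choose
$$\lambda=\min\Big\{\frac\eta8,\frac1{300\sigma\nu\Gamma_s}\Big\}\qquad\text{or}\qquad\lambda=\min\Big\{\frac\eta8,\frac{\sqrt p}{\sqrt{LM}\,B}\Big\}.$$
In both cases $(Cp+\Lambda)/(\lambda n)\le C(p/(\eta n)+\mathcal E_s)$.

Let $\Delta=|f_S(w_T)-f(w_T)|\le M$. Let $V_S$ and $V_{\mathcal D}$ be the two variances in $V(w_T)$, and put $Q=\frac1n\sum_{z\in S'}(\ell(w_T;z)-f(w_T))^2$. Centering the losses at $f(w_T)$ gives
$$\frac1n\sum_ih_i(w_T)^2\le2V_S+2\Delta^2+2Q.$$
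Conditionally on $(S,\xi)$, Bernstein's inequality shows that, with probability at least $1-3e^{-p}$,
$$Q\le2V_{\mathcal D}+\frac{CM^2p}n,\qquad |f_{S'}(w_T)-f(w_T)|\le\frac\eta4V_{\mathcal D}+\frac{Cp}{\eta n}.$$
Substitute these bounds into (12), and use $\lambda\le\eta/8$ and $\eta M\le1$:
$$\Delta\le\frac\Delta4+\frac{3\eta}4(V_S+V_{\mathcal D})+C\Big(\frac p{\eta n}+\frac{Ms}n+\mathcal E_s\Big).$$
Rearranging proves the theorem. ∎

### A.2 Proof of Theorem 2

In both lower bounds we may take $L=1$, $\sigma=2$ and $M=4$. Indeed, if $\bar\ell$ has these constants, then $\frac{\sigma^2}{4L}\bar\ell(2Lw/\sigma;z)$ has constants $L$, $\sigma$ and $\sigma^2/L$. Steps $\alpha_t$ on the rescaled loss correspond to steps $L\alpha_t$ on $\bar\ell$.

The construction is a saddle that a clock coordinate switches on after the large early steps have passed. In any dimension, define
$$\phi_R(u)=\begin{cases}R^2-\|u\|^2/2,&\|u\|\le R,\\ (2R-\|u\|)_+^2/2,&\|u\|>R.\end{cases}$$
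This function takes values in $[0,R^2]$, and its gradient is 1-Lipschitz with norm at most $R$.

Let $\chi(y)=1-\phi_1(y_+)$ for $y\in\mathbb R$. It is nondecreasing, equals $0$ for $y\le0$ and equals $1$ for $y\ge2$. It also satisfies $|\chi''|\le1$ almost everywhere and $(\chi')^2\le2(1-\chi)$. On $\mathbb R\times\mathbb R^{2n}$, put
$$\ell_0(y,u)=\tfrac14+\tfrac14\phi_3(y+1)+\chi(y)\big(\phi_{1/2}(u)-\tfrac14\big).$$
Then $0\le\ell_0\le4$ and $\|\nabla\ell_0\|\le2$. Almost everywhere, the Hessian form in a direction $(\dot y,\dot u)$ is bounded in absolute value by
$$\tfrac12\dot y^2+\chi'|\dot y|\|\dot u\|+\chi\|\dot u\|^2\le\dot y^2+\big(\tfrac12(\chi')^2+\chi\big)\|\dot u\|^2\le\dot y^2+\|\dot u\|^2.$$
So $\ell_0$ is 1-smooth.

Let the example $j$ be uniform on $[2n]$, let $a=\nu/20\le1/10$, and set $\ell((y,u);j)=\ell_0(y,u+ae_j)$. Every gradient is within $a$ of $\nabla\ell_0$, so $\nu_S\le\nu$.

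**The clock.** Let $s=\lceil\Gamma_0^2\rceil$. Start at $u_0=0$ and $y_0=-1+\prod_{t<s}(1+\alpha_t/4)^{-1}$. Then $y_s=0$ and $u_s=0$. Afterwards $y_t$ is nondecreasing, and it grows by at least $\alpha_t/4$ per step while in $[0,2]$.

Let $s'$ be the first time with $\sum_{s\le t<s'}\alpha_t\ge8$. Then $\chi(y_t)=1$ for $t\ge s'$. For large $T$, (4) shows that $s'<T$. Together with $1+\Gamma_{s'}\ge e^{-9}(1+\Gamma_s)$, it also gives
$$\Gamma_{s'}\ge C^{-1}(\log T/\log\log T)^q.$$

**The saddle.** Let $j_t$ be the example used at step $t$, and put $\bar u=a\sum_{t\ge s}\gamma_te_{j_t}$. The weights $\gamma_t$ decrease, so $\gamma_t\le\Gamma_0/(t+1)$. Also $\mathbb P(j_t=j_{t'})\le2/n$ for $t\neq t'$. Hence
$$\mathbb E\|\bar u\|^2\le a^2\big(\Gamma_0^2/s+2\Gamma_0^2/n\big)\le3a^2,$$
and $\|\bar u\|\le4a$ with probability at least $3/4$. We work on this event.

Whenever $\|u_t\|\le4a$, the update is
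$$u_{t+1}=(1+\alpha_t\chi(y_t))u_t+\alpha_t\chi(y_t)\,ae_{j_t}.$$
By induction, $u_t$ is a combination of the vectors $ae_{j_k}$, $s\le k<t$, with coefficients in $[0,\gamma_k]$. In particular, $0\le u_t\le\bar u$ coordinatewise. At time $T$ the coefficients with $k\ge s'$ equal $\gamma_k$, so $\|u_T\|_1\ge a\Gamma_{s'}$.

At the output, $\ell(w_T;j)$ is a constant minus $a\langle u_T,e_j\rangle$, and $0\le a\langle u_T,e_j\rangle\le4a^2$. Let $P_S$ and $P_{\mathcal D}$ be the empirical and population means of this quantity. Since $u_T$ is supported on the examples in $S$,
$$P_S\ge a\|u_T\|_1/n=2P_{\mathcal D}.$$
Moreover $V(w_T)\le4a^2(P_S+P_{\mathcal D})$. Thus
$$f(w_T)-f_S(w_T)-V(w_T)/M\ge P_S/4\ge a^2\Gamma_{s'}/(4n).\qquad∎$$

### A.3 Proof of Theorem 3

We use the same normalization. The first $m$ steps record the examples drawn. If the record belongs to a code of large minimum distance, one long step sends SGD to a point where exactly those examples have a lower loss.

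Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. There is a universal $C_1\ge2$ that bounds the values, gradients and Hessians of $\psi(\|w\|)$ and $\langle e,w\rangle\psi(\|w\|)$, for every unit vector $e$. Put
$$c_1=\frac1{4C_1},\qquad a=c_1\nu,\qquad m=\Big\lfloor\frac{c_1aK\sqrt r}{16}\Big\rfloor,\qquad \varrho=\frac{a\sqrt r}{4m}.$$
For $C_0$ large, the hypotheses give
$$n\ge4,\qquad \sqrt r\le m\le n\nu^2/8\le n/2,\qquad \varrho\le a/4,\qquad Kc_1\varrho\ge4.$$
Use $m$ steps of size $1/m$, followed by one step of size $K$. Then $\Gamma_0=(1+1/m)^m(1+K)-1\in[K,6K]$.

**The code.** Let the examples be uniform on $[n^2]$. Call two multisets of $m$ examples adjacent if one arises from the other by at most $r-1$ replacements. Greedy coloring of this graph uses at most $(mn^2)^{r-1}\le1/(2\delta)$ colors.

The expected number of repetitions among $\xi_0,\dots,\xi_{m-1}$ is at most $m^2/(2n)\le m/4$. So, with probability at least $1/2$, at least $m/2$ of these indices are distinct. Consequently there is a color class $\mathcal C$ for which the following event $\mathcal G$ has probability at least $\delta$: at least $m/2$ of the indices are distinct, and the multiset of the first $m$ examples used lies in $\mathcal C$.

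**The loss.** Take orthonormal vectors $e_j$ for $j\in[n^2]$ and $e_A$ for $A\in\mathcal C$. Counting multiplicities, set
$$u_A=\frac am\sum_{j\in A}e_j,\qquad v_{A,k}=K(ae_k+c_1\varrho\,e_A).$$
Distinct points $u_A$ are at distance at least $a\sqrt{2r}/m>4\varrho$. The points $v_{A,k}$ are at distance at least $4\sqrt2$ from one another and from the origin. Define
$$\begin{aligned}\ell(w;j)=2&-a\langle e_j,w\rangle\psi(\|w\|)-c_1\varrho\sum_{A\in\mathcal C}\langle e_A,w-u_A\rangle\,\psi\Big(\frac{\|w-u_A\|}\varrho\Big)\\&-c_1\sum_{A\in\mathcal C:\,j\in A}\ \sum_{k\in[n^2]}\psi(\|w-v_{A,k}\|).\end{aligned}$$
Within each of the last two terms, the summands have disjoint supports. The three nonconstant terms have values, gradients and Hessians bounded by $1/2$, $1/4$ and $1/4$, respectively. So Assumption 1 holds.

Let $\pi_S(A)$ be the fraction of $S$ that lies in $A$. We have $\pi_S(A)\le(m+N_S)/n$, where the number $N_S$ of equal pairs in $S$ has mean at most $1/2$. The middle nonconstant term does not depend on $j$, and the other two have disjoint supports. Hence
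$$\mathbb E\nu_S^2\le\frac{\nu^2}{16}+\frac1{16}\,\mathbb E\max_A\pi_S(A)\le\nu^2,$$
which is Assumption 2.

**The run.** Start at $w_0=0$, and suppose $\mathcal G$ occurs with multiset $A$. The middle term has gradient norm at most $\varrho/4$. By induction, $\|w_t\|\le a+\varrho/4\le1$ for $t\le m$, and $\|w_m-u_A\|\le\varrho/4$.

If $k$ is the next example, the next gradient is therefore $-ae_k-c_1\varrho e_A$, and $w_T=w_m+v_{A,k}$. At this point
$$\ell(w_T;j)=2-c_1\mathbf 1[j\in A].$$
On $\mathcal G$ we have $\pi_S(A)\ge m/(2n)$, while the population mass of $A$ is at most $m/n^2\le\pi_S(A)/2$. Thus $V(w_T)\le\frac32c_1^2\pi_S(A)$, and
$$f(w_T)-f_S(w_T)-\frac{V(w_T)}M\ge\frac{c_1}4\pi_S(A)\ge\frac{c_1m}{8n}\ge\frac{\nu K\sqrt r}{Cn}.\qquad∎$$
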